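\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Linear Agents on Digraphs with Bounded One-Way Degrees: Exact Spectral Regions and Damping Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus on fixed digraphs in which some links act in one direction only. Consider all unweighted digraphs with given bounds on the numbers of one-way arcs at each agent, the size and the two-way links being unrestricted. We determine the closure of the set of their Laplacian eigenvalues. The result extends to the modes of nonidentical scalar agents with polynomial dynamics taken from a finite list, and gives a necessary and sufficient test for the absence of exponential instability in the whole class. In particular, let each agent of an unweighted undirected network lose at most $b$ measurements, and let a spanning converging tree remain. Then identical second-order agents reach consensus for every damping $\gamma>\sqrt{2b}$, whatever the size and the degrees of the network, and this threshold cannot be lowered. For nonnegative weights, we obtain a sufficient condition that is quadratic in the asymmetry of the links.
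\end{abstract}

\section{Introduction}
A networked system is described by the dynamics of its agents and by the graph through which they interact. For identical linear agents the two can be studied separately: the agent defines a consensus region, and the graph enters through its Laplacian spectrum \cite{PolyakTsypkin}. In a large network this spectrum is rarely known, so one looks for conditions that use local data and hold for any number of agents. For second-order agents on a connected undirected graph, any positive velocity damping $\gamma$ is enough. Once some arcs are lost, the spectrum may leave the real axis and the system may become unstable.

Parsegov and Chebotarev \cite{PC} asked how much damping makes up for such a loss. They considered a two-directional ring with every second reverse arc dropped, located its spectrum on Cassini ovals, and obtained the condition $\gamma>\sqrt{6/7}$. Spectral curves for other periodic rings were found in \cite{PCSI}. For a general digraph, the usual size-independent condition is $\gamma^2>2d$, where $d$ is the largest out-degree. It comes from the Gershgorin disc \cite{OSM}, and a version for nonidentical agents is given in \cite{GholamiSun}. This condition counts all the arcs that are present and does not improve when the graph is almost undirected. The ellipse recently established by Kolchinsky, Ohga, and Ito \cite{KOI} does take asymmetry into account. However, it scales with $d$ and turns into the Gershgorin disc as soon as a one-way arc lies on a cycle. Other work deals with eigenvalue regions for a given number of vertices \cite{AC2005,Cheb2026}, with digraphs having real spectra \cite{Yu}, and with sufficient stability conditions based on matrix phases \cite{Kastendiek}.

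Here we answer the question of \cite{PC} in the worst case over all fixed unweighted topologies. Suppose that every agent has at most $a$ outgoing and $b$ incoming one-way arcs, and any number of two-way links. We find the closure of the set of all possible Laplacian eigenvalues, and from it the critical damping $\gamma_*$ of the class. For $a\ge b\ge1$, we get $\gamma_*^2=2b$, so the number of arcs \emph{lost} by an agent replaces the number of arcs it keeps. For $1\le a\le b\le25a$, we get $\gamma_*^2=a(2+\ln(b/a))$, and for large $b/a$ the growth is faster. If each agent is incident with at most $\delta$ one-way arcs, then $\gamma_*^2=\delta$. The ring of \cite{PC} has $\delta=1$, and its constant $6/7$ is the first term of a sequence $6/7,\,20/21,\,42/43,\ldots$ tending to this limit. For nonidentical agents we obtain an exact convex hull test, in the spirit of the tests of Lestas and Vinnicombe \cite{LV} for two-way interconnections.

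When the one-way arcs are balanced at every vertex, the inclusion of the spectrum follows from the ordinary numerical range. Otherwise that range may reach into the left half-plane. We use instead the numerical ranges in all the spaces $\ell^p$, starting from the sector inequality of Liskevich and Perelmuter \cite{LP}. The main step is the converse: every point that these ranges do not exclude is a limit of eigenvalues of finite unweighted digraphs in the class.

Section~II fixes the notation, and Section~III contains the problem statement and the auxiliary facts. The theorems are proved in Section~IV. Examples and conclusions complete the paper.

\section{Notations}
We use the following conventions:
\begin{itemize}
\item $j$ is the imaginary unit, and $1:n$ stands for $\{1,\ldots,n\}$;
\item $\conv$ denotes the convex hull;
\item a family of vectors \emph{positively spans} a space if every vector of the space is a nonnegative combination of its members;
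\item $|u|^{p-2}\bar u$ is taken to be zero at $u=0$ when $p>1$.
\end{itemize}

\section{Preliminaries and Problem Statement}
Consider $n$ agents with scalar states $x_i$ obeying
\begin{equation}\label{eq:net}
\phi_i(s)x_i=-\sum_k w_{ik}(x_i-x_k),\quad i\in1:n.
\end{equation}
Here $s$ is the differentiation operator, the weights $w_{ik}\ge0$ are constant, and $w_{ii}=0$. Each $\phi_i$ is a nonconstant real polynomial with a positive leading coefficient. The second-order agent of \cite{PC} has $\phi_i(s)=s^2+\gamma s$, $\gamma>0$.

The right-hand side of \eqref{eq:net} is $-(\mathcal Lx)_i$, where $\mathcal L$ is the Laplacian matrix. The \emph{modes} of the network are the zeros of $\det(\diag\phi_i(s)+\mathcal L)$. The network is \emph{unstable} if some mode has a positive real part. It reaches \emph{consensus} if, for all initial conditions, the states tend to a common constant.

Our aim is to describe all the modes that can occur when nothing is known about the topology except bounds on the following degrees.

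\subsection{Graph Theory}
The digraph $\mathcal G$ has the arc $(i,k)$ if $w_{ik}>0$, that is, if agent $i$ measures agent $k$. It is \emph{unweighted} if all $w_{ik}\in\{0,1\}$.

\begin{definition}
Let $q_{ik}=\max(w_{ik}-w_{ki},0)$. The one-way out-degree and in-degree of vertex $i$ are
$$a_i=\sum_k q_{ik},\qquad b_i=\sum_k q_{ki}.$$
\end{definition}

If $\mathcal G$ is obtained from an unweighted undirected graph by dropping arcs, then $b_i$ is at most the number of measurements lost by agent $i$.

\subsection{Consensus Region}
Nonzero eigenvalues of $\mathcal L$ have positive real parts. Suppose that $\mathcal G$ has a spanning converging tree and that $\phi_i(0)=0<\phi_i'(0)$ for all $i$. By the matrix-tree theorem, the derivative of $\det(\diag\phi_i(s)+\mathcal L)$ at zero is positive, so zero is a simple mode. Consensus is then reached if all the other modes have negative real parts. For second-order agents this takes a well-known form.

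\begin{lemma}[\cite{PolyakTsypkin,PC}]\label{lem:parabola}
Let $\phi_i(s)=s^2+\gamma s$ for all $i$. If $\mathcal G$ has a spanning converging tree and every nonzero eigenvalue $x+jy$ of $\mathcal L$ satisfies $y^2<\gamma^2x$, then consensus is reached. If $y^2>\gamma^2x$ for some eigenvalue, then the network is unstable.
\end{lemma}

\subsection{A Family of Convex Regions}
For $a,b\ge0$ and $c\in[0,1]$, put (with $0^0=1$)
\begin{equation}\label{eq:M}
\begin{split}
M_c(a,b)&=\min_{|1-2r|\le c}a^{1-r}b^r\\
&=\min(a,b)^{\frac{1+c}2}\max(a,b)^{\frac{1-c}2}.
\end{split}
\end{equation}
For complex $g\ne0$ with $\re g\ge0$, let
$$h_{a,b}(g)=|g|M_c(a,b)-a\re g,\qquad c=\re g/|g|,$$
and let $h_{a,b}(0)=0$.

\begin{definition}\label{def:R}
The region $\mathcal R(a,b)$ consists of all $z\in\mathbb C$ such that $\re(gz)+h_{a,b}(g)\ge0$ whenever $\re g\ge0$. Equivalently, $x+jy\in\mathcal R(a,b)$ if
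$$|y|\sqrt{1-c^2}\le c(x-a)+M_c(a,b)\quad\text{for all }c\in[0,1].$$
\end{definition}

\begin{lemma}\label{lem:R}
The function $h_{a,b}(g)$ is continuous, concave in $(a,b)$, and convex in $g$. The set $\mathcal R(a,b)$ is closed and convex, lies in the closed right half-plane, and satisfies
\begin{equation}\label{eq:support}
\inf_{z\in\mathcal R(a,b)}\re(gz)=-h_{a,b}(g),\qquad\re g\ge0.
\end{equation}
It has interior points if $ab>0$ and equals $[a,\infty)$ if $ab=0$.
\end{lemma}
\begin{proof}
Continuity and concavity are seen from \eqref{eq:M}. If $ab=0$, then $M_c=0$ and the remaining claims are immediate. Otherwise, let $\ell=|\ln(b/a)|$ and $g=\rho e^{j\theta}$. Then $|g|M_c=\sqrt{ab}\,\rho H(\theta)$ with $H=e^{-(\ell/2)\cos\theta}$. For $|\theta|\le\pi/2$,
$$H+H''=\Big(1+\frac\ell2\cos\theta+\frac{\ell^2}4\sin^2\theta\Big)H>0,$$
which gives convexity in $g$. A closed, convex, positively homogeneous function is the support function of the set it defines, and \eqref{eq:support} follows. Taking $c=1$ gives $x\ge a-\min(a,b)\ge0$. Finally, $M_c\ge\min(a,b)$, so the region contains the disc $|z-a|\le\min(a,b)$.
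\end{proof}

\subsection{Positive Polynomials}
We need two classical facts.
\begin{itemize}
\item P\'olya's theorem \cite[Sec.~2.24]{HLP}: a polynomial positive on $[0,1]$ can be written, for every sufficiently large $N$, as $\sum_{i=0}^Nc_it^i(1-t)^{N-i}$ with all $c_i>0$.
\item The minimax theorem \cite{Sion}: $\max_\nu\inf_tF=\inf_t\max_\nu F$ if $F$ is continuous, concave in $\nu$ on a compact convex set, and convex in $t$ on an interval.
\end{itemize}
The next lemma is an elementary instance of a local-to-global principle for positive polynomial solutions, cf.~\cite{EMT}.

\begin{lemma}\label{lem:poly}
Let $A(t)$ be a real polynomial matrix whose columns positively span the whole space for every $t\in[0,1]$. Then $A(t)v(t)\equiv0$ for some polynomial vector $v(t)$ whose entries are positive on $[0,1]$.
\end{lemma}
\begin{proof}
For each $t$, the matrix $A(t)$ has full row rank and a strictly positive null vector. The projector $\Pi=I-A^\top(AA^\top)^{-1}A$ onto its kernel is continuous in $t$. Hence positive null vectors can be chosen continuously near each $t$, and, by a partition of unity, on all of $[0,1]$. Approximate such a choice uniformly by a polynomial vector $u$, so closely that $\Pi u$ is positive. Then take $v=\det(AA^\top)\,\Pi u$.
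\end{proof}

\section{Main Results}
We first localize the spectrum, then show that the localization is exact, and finally compute the critical dampings.

\subsection{Localization of the Spectrum}
The starting point is an estimate for a single link. Part (i) is the inequality of \cite{LP}, whose short proof is included. Part (ii) extends it to unequal weights.

\begin{lemma}\label{lem:link}
Let $p>1$, $|g|=1$, $c=\re g\ge0$, $u,v\in\mathbb C$, and let $w,w'\ge0$ be not both zero. Put
$$E=\re\big(g\,[\,w|u|^{p-2}\bar u(u-v)+w'|v|^{p-2}\bar v(v-u)\,]\big).$$
\emph{(i)} If $w=w'$ and $|1-2/p|\le c$, then $E\ge0$.

\noindent\emph{(ii)} If $0<c<1$ and $1-2/p=c^2$, then
$$E\ge-\frac{1-c^2}{2c}\Big(\frac{w-w'}{w+w'}\Big)^2\big(w|v|^p+w'|u|^p\big).$$
\end{lemma}
\begin{proof}
By continuity and homogeneity, we may assume that $|u|^p=e^{-\xi}$, $|v|^p=e^{\xi}$, $w=e^\eta$, and $w'=e^{-\eta}$. Let $\kappa=1-2/p$. Then $w|u|^{p-1}|v|=e^{\eta-\kappa\xi}$ and $w'|v|^{p-1}|u|=e^{\kappa\xi-\eta}$. Minimizing over $\arg(v/u)$, we obtain
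\begin{align*}
E&\ge2c\cosh(\xi-\eta)-|ge^{\eta-\kappa\xi}+\bar ge^{\kappa\xi-\eta}|\\
&=2c\cosh(\xi-\eta)-2\sqrt{c^2+\sinh^2(\kappa\xi-\eta)}.
\end{align*}
In case (i), $\eta=0$ and $|\sinh\kappa\xi|\le c|\sinh\xi|$, so $E\ge0$.

In case (ii), $\kappa\xi-\eta=c^2(\xi-\eta)+(1-c^2)(-\eta)$. Since $\sinh^2$ is convex, the radicand is at most
$$c^2\cosh^2(\xi-\eta)+(1-c^2)\sinh^2\eta.$$
The inequality $\sqrt{A^2+B}\le A+B/(2A)$ now gives
$$E\ge-\frac{(1-c^2)\sinh^2\eta}{c\cosh(\xi-\eta)}\ge-\frac{1-c^2}{c}\tanh^2\eta\,\cosh(\xi+\eta),$$
where we used $\cosh(\xi-\eta)\cosh(\xi+\eta)\ge\cosh^2\eta$. This is the required bound.
\end{proof}

\begin{theorem}\label{th:incl}
Let $\mathcal G$ have nonnegative weights, and let $\diag(z_i)-\mathcal L$ be singular for some $z_1,\ldots,z_n\in\mathbb C$. Then $z\in\mathcal R(a,b)$ for some
$$(z,a,b)\in\conv\{(z_i,a_i,b_i):i\in1:n\}.$$
\end{theorem}
\begin{proof}
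Let $f\ne0$ satisfy $(\mathcal Lf)_i=z_if_i$. For a probability vector $\nu$, write $(z_\nu,a_\nu,b_\nu)=\sum_i\nu_i(z_i,a_i,b_i)$.

Fix $g$ with $|g|=1$ and $0<c=\re g<1$. Take $r$ with $|1-2r|\le c$, put $p=1/r$, and scale $f$ so that the numbers $\nu_i=|f_i|^p$ sum to one. Multiply the $i$th equation by $g|f_i|^{p-2}\bar f_i$, sum over $i$, and take the real part. We have $w_{ik}=\min(w_{ik},w_{ki})+q_{ik}$, and the symmetric part contributes a nonnegative amount by Lemma~\ref{lem:link}(i). Therefore, by H\"older's inequality,
\begin{align*}
\re(gz_\nu)&\ge\sum_{i,k}q_{ik}\big(c|f_i|^p-|f_i|^{p-1}|f_k|\big)\\
&\ge ca_\nu-a_\nu^{1-r}b_\nu^r.
\end{align*}

The vector $\nu$ depends continuously on $r$. If $a_\nu\le b_\nu$ at $r=(1-c)/2$, choose this $r$. Failing that, if $a_\nu\ge b_\nu$ at $r=(1+c)/2$, choose that one. Otherwise, $a_\nu=b_\nu$ at some intermediate $r$, which we choose. In each case $a_\nu^{1-r}b_\nu^r=M_c(a_\nu,b_\nu)$.

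Thus the function
$$F(\nu,t)=\re\big((1+jt)z_\nu\big)+h_{a_\nu,b_\nu}(1+jt)$$
satisfies $\max_\nu F(\nu,t)\ge0$ for all real $t\ne0$, and by continuity for $t=0$. By Lemma~\ref{lem:R}, it is concave in $\nu$ and convex in $t$. The minimax theorem gives a single $\nu$ with $F(\nu,t)\ge0$ for all $t$. By homogeneity and continuity in $g$, this means that $z_\nu\in\mathcal R(a_\nu,b_\nu)$.
\end{proof}

\subsection{Exactness}
We first realize a prescribed eigenvalue on a weighted network with masses. Its nodes are complex numbers, and the eigenvector is the identity function. Treating the eigenvector as given and the weights as unknown goes back to Dmitriev and Dynkin; see \cite[Sec.~3]{Cheb2026}.

\begin{lemma}\label{lem:real}
Let $\lambda\in\mathcal R(a,b)$, and let $\lambda$ be an interior point if $ab>0$. Then there exist a finite set $V$, masses $m_v>0$, weights $\sigma_{vu}=\sigma_{uv}\ge0$ and $\pi_{vu}\ge0$ $(v\ne u)$, and a vector $f\ne0$ such that, for all $v\in V$,
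\begin{gather}
\lambda m_vf_v=\sum_u(\sigma_{vu}+\pi_{vu})(f_v-f_u),\label{eq:eig}\\
\sum_u\pi_{vu}\le am_v,\qquad\sum_u\pi_{uv}\le bm_v.\label{eq:budget}
\end{gather}
\end{lemma}
\begin{proof}
If $ab=0$, then $\lambda\ge0$. Take two unit masses, $\sigma_{12}=\lambda/2$, $\pi=0$, and $f=(1,-1)$. From now on, let $ab>0$.

\emph{Step 1: a spanning family.} Let $\mathcal Z$ be the set of numbers $\zeta=e^{u+j\theta}\ne1$ with $u$ and $\theta/(2\pi)$ rational. In $\mathbb C\times\mathbb R^2\cong\mathbb R^4$, consider the vectors
$$P_0=-(\lambda,a,b),\quad P_1=(0,1,0),\quad P_2=(0,0,1)$$
and, for $\zeta\in\mathcal Z$,
\begin{align*}
S_\zeta(p)&=\frac{\big(1-\zeta+|\zeta|^p(1-\zeta^{-1}),\,0,\,0\big)}{1+|\zeta|^p},\\
Q_\zeta(p)&=\frac{\big(1-\zeta,\,1,\,|\zeta|^p\big)}{1+|\zeta|^p}.
\end{align*}
They extend continuously to $p\in[-\infty,\infty]$. We claim that for each such $p$ they positively span $\mathbb R^4$.

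If they do not, some nonzero functional $(z,y_1,y_2)\mapsto\re(gz)+\alpha_1y_1+\alpha_2y_2$ is nonnegative on all of them. The vectors $P_0,P_1,P_2$ give $\alpha_1,\alpha_2\ge0$ and
\begin{equation}\label{eq:dual}
\re(g\lambda)+\alpha_1a+\alpha_2b\le0.
\end{equation}
Hence $g\ne0$, and we normalize $g=c+jd$ to modulus one.

Let $p=-\infty$. For $|\zeta|>1$, we have $S_\zeta=(1-\zeta,0,0)$. As the arguments in $\mathcal Z$ are dense, we get $c\ge|\zeta|>1$, which is impossible.

Let $p=+\infty$. For $|\zeta|>1$, we have $S_\zeta=(1-\zeta^{-1},0,0)$, so $c\ge1/|\zeta|$ and hence $g=1$. Then \eqref{eq:dual} gives $\re\lambda\le0$, whereas an interior point of $\mathcal R(a,b)$ has $\re\lambda>0$.

Let $p$ be finite. By continuity, the functional is nonnegative on $S_\zeta$ and $Q_\zeta$ for all $\zeta\ne0$. The numerator of the first entry of $S_\zeta$ equals $(1-\zeta)(1-|\zeta|^p/\zeta)$. Expanding it at $\zeta=e^{u+j\theta}$ near $1$, we find that the quadratic form
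$$c\big((p-1)u^2+\theta^2\big)-d(p-2)u\theta$$
is positive semidefinite. Thus $c\ge0$ and $4c^2(p-1)\ge d^2(p-2)^2$. The latter inequality is equivalent to $|p-2|\le c|p|$. Consequently, $p\ge1$ and $|1-2/p|\le c$.

Next, the vectors $Q_\zeta$ give $\alpha_1+\alpha_2R^p\ge R-c$ for all $R>0$. Taking $R=(b/a)^{1/p}$ and using \eqref{eq:M}, we obtain
$$\alpha_1a+\alpha_2b\ge a^{1-1/p}b^{1/p}-ca\ge h_{a,b}(g).$$
With \eqref{eq:dual}, this yields $\re(g\lambda)+h_{a,b}(g)\le0$, which cannot hold at an interior point. The claim is proved.

\emph{Step 2: polynomial coefficients.} A positively spanning family has a finite positively spanning subfamily, and this property survives small perturbations. By compactness of $[-\infty,\infty]$, one finite set $\mathcal Z_0\subset\mathcal Z$ serves for all $p$. Choose an integer $H\ge1$ such that every $\zeta\in\mathcal Z_0$ has the form $e^{(k+2\pi jl)/H}$ with integers $k=k(\zeta)$ and $l$.

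Put $X=e^{p/H}$ and $t=X/(1+X)\in[0,1]$, so that $|\zeta|^p=X^k$. Multiply $S_\zeta$ and $Q_\zeta$ by the positive factor $t^{|k|}+(1-t)^{|k|}$. They become homogeneous polynomials of degree $|k|$ in $t$ and $1-t$. By Lemma~\ref{lem:poly}, a combination of these vectors and $P_0,P_1,P_2$ vanishes identically, with polynomial coefficients positive on $[0,1]$.

Take a large $N$. Expand the coefficients of $P_0,P_1,P_2$ by P\'olya's theorem in degree $N$, and those of $S_\zeta,Q_\zeta$ in degree $N-|k|$. After division by $(1-t)^N$, we have a polynomial identity in $X$ in which
\begin{itemize}
\item $P_0$ is multiplied by $\sum_{i=0}^Nm_iX^i$ with all $m_i>0$;
\item $P_1$ and $P_2$ are multiplied by polynomials with nonnegative coefficients;
\item the numerators of $S_\zeta$ and $Q_\zeta$ are multiplied by $\sum_i\sigma_{\zeta,i}X^i$ and $\sum_i\pi_{\zeta,i}X^i$, respectively, where the coefficients are nonnegative and vanish unless both $i$ and $i+k$ lie in $0:N$.
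\end{itemize}
Comparing the coefficients of $X^i$, $i\in0:N$, gives
\begin{gather*}
\lambda m_i=\sum_{\zeta}\big[(\sigma_{\zeta,i}+\pi_{\zeta,i})(1-\zeta)+\sigma_{\zeta,i-k}(1-\zeta^{-1})\big],\\
\sum_\zeta\pi_{\zeta,i}\le am_i,\qquad\sum_\zeta\pi_{\zeta,i-k}\le bm_i.
\end{gather*}

\emph{Step 3: the network.} Let $V$ consist of the numbers $v=e^{(i+2\pi jl)/H}$ with $i\in0:N$ and $l\in0:H-1$. Put $m_v=m_i$ and $f_v=v$. Whenever $\zeta\in\mathcal Z_0$ and $\zeta v\in V$, add $\sigma_{\zeta,i}$ to the symmetric weight between $v$ and $\zeta v$, and put $\pi_{v,\zeta v}=\pi_{\zeta,i}$. The equality of Step~2, multiplied by $v$, is \eqref{eq:eig}, and the two inequalities are \eqref{eq:budget}.
\end{proof}

A \emph{library} $\mathcal T$ is a finite nonempty set of triples $(\phi,a,b)$, where $\phi$ is a polynomial as in \eqref{eq:net} and $a,b$ are nonnegative integers. The degrees serve as upper bounds: together with each triple, $\mathcal T$ contains those with the same $\phi$ and smaller $a$ or $b$. A network is \emph{admissible} if its digraph is unweighted and $(\phi_i,a_i,b_i)\in\mathcal T$ for all $i$. Define
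\begin{multline*}
\Sigma(\mathcal T)=\{s\in\mathbb C:\ -\phi(s)\in\mathcal R(a,b)\\
\text{for some }(\phi,a,b)\in\conv\mathcal T\}.
\end{multline*}

\begin{theorem}\label{th:exact}
The closure of the set of modes of all admissible networks is $\Sigma(\mathcal T)$. The same holds if only strongly connected digraphs are admitted.
\end{theorem}
\begin{proof}
Theorem~\ref{th:incl} with $z_i=-\phi_i(s)$ shows that every mode lies in $\Sigma(\mathcal T)$. This set is closed, since $\conv\mathcal T$ is compact and $h$ is continuous.

Conversely, let $\lambda=-\phi(s_0)\in\mathcal R(a,b)$, where $(\phi,a,b)=\sum_\tau\nu_\tau(\phi_\tau,a_\tau,b_\tau)$ is a convex combination of members of $\mathcal T$. The polynomial $\phi$ is nonconstant and is therefore an open map. If $ab>0$, the convex set $\mathcal R(a,b)$ is the closure of its interior. After an arbitrarily small change of $s_0$, we may thus apply Lemma~\ref{lem:real} to $\lambda$.

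For a large $N$, replace each $v\in V$ by a group $C_v$ containing $\lfloor\nu_\tau m_vN\rfloor$ agents of each type $\tau$. Join all agents within a group by two-way links. Join every two groups by one two-way link, which makes the digraph strongly connected.

Fix an integer $D>\max_v\sum_u\sigma_{vu}/m_v$. Give each agent of type $\tau$ exactly $a_\tau$ outgoing, $b_\tau$ incoming, and $D$ two-way ports. By \eqref{eq:budget}, for all pairs of groups simultaneously, we can reserve ports at both ends for $\pi_{vu}N+O(1)$ one-way arcs from $C_v$ to $C_u$ and for $\sigma_{vu}N+O(1)$ two-way links between them. Match the reserved ports greedily, never joining two agents that are already joined. Each agent has a bounded number of ports and of neighbors outside its group, so only $O(1)$ reserved ports remain unused. The resulting network is admissible.

Write $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_0$ accounts for the links within the groups. The spectral norm of $\mathcal L_1$ is bounded uniformly in $N$, because its in- and out-degrees are bounded. The matrix $\mathcal L_0$ is symmetric. Its kernel is spanned by the normalized indicators of the groups, which form the columns of a matrix $U$. Its other eigenvalues are the group sizes $m_vN+O(1)$.

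Let $\Phi(s)=\diag\phi_i(s)$, and let $s$ range over a compact set. For large $N$, the block of $\Phi(s)+\mathcal L$ on the orthogonal complement of $\ker\mathcal L_0$ has an inverse of norm $O(1/N)$. The corresponding Schur complement is
$$U^\top(\Phi(s)+\mathcal L_1)U+O(1/N).$$
It converges uniformly to $\phi(s)I+B$, where
$$B=\diag(m_v)^{-1/2}\,\widehat{\mathcal L}\,\diag(m_v)^{-1/2}$$
and $\widehat{\mathcal L}$ is the Laplacian of the weights $\sigma_{vu}+\pi_{vu}$. By \eqref{eq:eig}, $\lambda$ is an eigenvalue of $B$. Hence the nonconstant polynomial $\det(\phi(s)I+B)$ vanishes at $s_0$. By Hurwitz's theorem, the networks have modes tending to $s_0$.
\end{proof}

\begin{corollary}\label{cor:test}
No admissible network is unstable if and only if $\Sigma(\mathcal T)$ does not meet the open right half-plane. Suppose that $\phi(0)=0<\phi'(0)$ for all types and that $\Sigma(\mathcal T)$ contains no nonzero $s$ with $\re s\ge0$. Then every admissible network with a spanning converging tree reaches consensus.
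\end{corollary}

In other words, it is enough to test each \emph{averaged} agent against the region determined by its averaged one-way degrees. Taking $\phi(s)=s$ gives the Laplacian spectra themselves.

\begin{corollary}\label{cor:spec}
Let $\delta\ge1$ and $b\ge a\ge1$ be integers. The closure of the set of Laplacian eigenvalues of all unweighted digraphs in a class, or of its strongly connected members, is as follows.

\noindent\emph{(i)} For the class $a_i+b_i\le\delta$, it is
$$\mathcal R(\tfrac\delta2,\tfrac\delta2)=\{z:|z-\tfrac\delta2|\le\tfrac\delta2\}+[0,\infty).$$
\emph{(ii)} For the class $a_i\le a$, $b_i\le b$, it is $\mathcal R(a,b)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:exact}, the closure is the union of the sets $\mathcal R(a',b')$ over a triangle in case (i) and a rectangle in case (ii). From \eqref{eq:M},
$$M_c(a',b')-ca'\le(a')^{\frac{1+c}2}(b')^{\frac{1-c}2}-ca',$$
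with equality when $a'\le b'$. In case (i), the right-hand side is at most $(1-c)(a'+b')/2$ by the weighted mean inequality, and its maximum is attained at $a'=b'=\delta/2$. In case (ii), it does not decrease when $b'$ is raised to $b$ and then $a'$ is raised to $a\le b$. So in both cases the stated region contains all the others.
\end{proof}

\subsection{Second-Order Agents}
For nonnegative weights, define
\begin{equation}\label{eq:beta}
\beta_i=\sum_{k:\,w_{ki}>0}w_{ki}\Big(\frac{w_{ki}-w_{ik}}{w_{ki}+w_{ik}}\Big)^2.
\end{equation}
For an unweighted digraph, $\beta_i=b_i$.

\begin{theorem}\label{th:weighted}
Let $\mathcal G$ have nonnegative weights. Every eigenvalue $x+jy$ of $\mathcal L$ satisfies
$$y^2\le2x\max_i\beta_i.$$
Moreover, let $\mathcal G$ have a spanning converging tree, and let $\phi_i(s)=\mu_is^2+\gamma_is$ with $\mu_i>0$. Then consensus is reached if, for some common $T>0$,
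\begin{equation}\label{eq:T}
\gamma_i>\frac{\mu_i}T+\frac{\beta_iT}2,\qquad i\in1:n.
\end{equation}
\end{theorem}
\begin{proof}
Let $(\mathcal Lf)_i=z_if_i$ with $f\ne0$. For real $t\ne0$, put $c=(1+t^2)^{-1/2}$, $g=c(1+jt)$, and $p=2/(1-c^2)$. Multiply the $i$th equation by $g|f_i|^{p-2}\bar f_i$, sum over $i$, and apply Lemma~\ref{lem:link}(ii) to each linked pair. After division by $c$, we get
$$\sum_i|f_i|^p\big[\re((1+jt)z_i)+\beta_it^2/2\big]\ge0.$$
Hence, for $t\ne0$ and by continuity for $t=0$,
\begin{equation}\label{eq:max}
\max_i\big[\re((1+jt)z_i)+\beta_it^2/2\big]\ge0.
\end{equation}
If all $z_i=x+jy$, then $x-ty+(t^2/2)\max_i\beta_i\ge0$ for all $t$, which is the first claim.

Now suppose that $s=\xi+j\omega\ne0$ is a mode with $\xi\ge0$. Take $z_i=-\phi_i(s)$ and $t=-T\omega$. The $i$th bracket in \eqref{eq:max} is at most
$$-\gamma_i\xi-T\omega^2\big(\gamma_i-\mu_i/T-\beta_iT/2\big)<0.$$
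This contradicts \eqref{eq:max}.
\end{proof}

Consider now identical agents $\phi(s)=s^2+\gamma s$. We call $\gamma_*$ the \emph{critical damping} of a class of digraphs if two statements hold. For $\gamma>\gamma_*$, consensus is reached on every member that has a spanning converging tree. For $0<\gamma<\gamma_*$, the network is unstable on some strongly connected member.

\begin{theorem}\label{th:damping}
Let $\delta,a,b$ be positive integers. Classes of unweighted digraphs have the following critical dampings.

\noindent\emph{(i)} For the class $a_i+b_i\le\delta$, we have $\gamma_*^2=\delta$.

\noindent\emph{(ii)} For the class $b_i\le b$, we have $\gamma_*^2=2b$. The value is the same under the additional restriction $a_i\le a$ with $a\ge b$.

\noindent\emph{(iii)} For the class $a_i\le a$, $b_i\le b$ with $a\le b$, we have $\gamma_*^2=a\,\Gamma(\ell)$, where $\ell=\ln(b/a)$ and
\begin{equation}\label{eq:Gamma}
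\Gamma(\ell)=\sup_{0<r<1/2}\frac{(1-2r)(e^{\ell r}-1+2r)}{r(1-r)}.
\end{equation}
Here $\Gamma(\ell)=2+\ell$ if and only if $\ell\le1+\sqrt5$, and
$$\gamma_*^2\sim\frac8e\,\frac{\sqrt{ab}}{\ln(b/a)}\qquad\text{as }b/a\to\infty.$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:parabola} and Corollary~\ref{cor:spec}, in cases (i) and (iii) the number $\gamma_*^2$ is the least $K$ for which the corresponding region lies in $\{y^2\le Kx\}$. For the region in (i), this gives $K=\delta$.

In case (iii), the inclusion means that $x-ty+Kt^2/4\ge0$ on $\mathcal R(a,b)$ for all real $t$. By \eqref{eq:support}, it is equivalent to $h_{a,b}(1+jt)\le Kt^2/4$. Substituting $(1+t^2)^{-1/2}=1-2r$, we arrive at
$$a(e^{\ell r}-1+2r)\le K\,\frac{r(1-r)}{1-2r},\qquad0<r<\tfrac12,$$
which proves \eqref{eq:Gamma}. Now compare the series
\begin{align*}
e^{\ell r}-1+2r&=(2+\ell)r+\sum_{k\ge2}\frac{\ell^k}{k!}r^k,\\
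\frac{r(1-r)}{1-2r}&=r+\sum_{k\ge2}2^{k-2}r^k.
\end{align*}
The linear terms give $\Gamma(\ell)\ge2+\ell$. Equality requires $\ell^2/2\le2+\ell$, that is, $\ell\le1+\sqrt5$. Conversely, for such $\ell$ we have $\ell^k/k!\le(2+\ell)2^{k-2}$ for all $k\ge2$ by induction, since $\ell/(k+1)<2$. So equality holds.

To find the asymptotics, put $c=1-2r$. The ratio in \eqref{eq:Gamma} becomes $4c(e^{\ell(1-c)/2}-c)/(1-c^2)$. At $c=2/\ell$ it is $(1+o(1))\,8e^{\ell/2}/(e\ell)$. Fix $\varepsilon\in(0,1)$. For $c\le\varepsilon$, the ratio is at most $8e^{\ell/2}/(e\ell(1-\varepsilon^2))$. For $c\ge\varepsilon$, it is at most $\ell e^{\ell(1-\varepsilon)/2}+2$, which is of lower order. It remains to let $\varepsilon\to0$.

In case (ii), sufficiency follows from Theorem~\ref{th:weighted} and Lemma~\ref{lem:parabola}. Necessity follows from (iii) with $a=b$.
\end{proof}

\begin{remark}
Without two-way links, the bound $a_i\le a$ makes $\gamma^2>2a$ sufficient by the Gershgorin theorem. Part (iii) shows that, when $b>a$, adding two-way links can destabilize such a network. It also shows that a bound on $a_i$ alone gives no finite critical damping. In contrast, a bound on $b_i$ alone does.
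\end{remark}

\begin{remark}
Up to the case of equality, condition \eqref{eq:T} is also necessary on the class of unweighted digraphs. Take finitely many types $(\mu_\tau,\gamma_\tau,b_\tau)$ with $\mu_\tau,\gamma_\tau>0$ and integer bounds $b_\tau$ on the one-way in-degree. Suppose that no $T>0$ satisfies $\gamma_\tau\ge\mu_\tau/T+b_\tau T/2$ for all $\tau$. Then some $b_\tau$ is positive, and the largest violation has a positive minimum over $T$. The minimax theorem gives a convex combination $(\mu,\gamma,b)$ of the types with $\gamma^2<2\mu b$. Hence $\mu s^2+\gamma s+\lambda$ has a zero with $\re s>0$ for some $\lambda\in\mathcal R(b,b)$. Theorem~\ref{th:exact} with $a_\tau=b_\tau$ then produces an unstable network.
\end{remark}

\section{Numerical Examples}
All the values below come from closed-form expressions.

First, take the ring of \cite{PC}. Each agent is incident with one one-way arc, so Theorem~\ref{th:damping}(i) gives the condition $\gamma>1$. The size-independent threshold of this particular ring is $\sqrt{6/7}\approx0.926$, while the Gershgorin disc requires $\gamma>2$. The condition $\gamma>1$ remains sufficient after any two-way links are added.

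The remaining gap is filled by the following family. Arrange $m\ge3$ complete graphs, each with $2N$ agents, in a ring. In each of them, call $N$ agents receivers and the other $N$ transmitters. Let the receivers measure distinct transmitters of the preceding group. Then $\delta=1$, and $N=1$ gives the ring of \cite{PC}. The eigenvectors that are constant on each half-group yield
$$\lambda^2-(2N+1)\lambda+N(1-e^{j\theta})=0,\qquad\theta=2\pi k/m.$$
Expanding the small root $x+jy$ as $\theta\to0$, we find
$$\frac{y^2}x\to1-\frac1{4N^2+2N+1}.$$
For $N=1,2,3$, this equals $6/7$, $20/21$, $42/43$.

Next, let $a=1$. Table~I lists the critical dampings $\sqrt{2+\ln b}$ given by Theorem~\ref{th:damping}(iii). This formula is exact for $b\le25$, as $e^{1+\sqrt5}\approx25.4$. The first entry coincides with the threshold $\sqrt2$ of cyclic pursuit \cite{PC}.

\begin{table}[ht]
\caption{Critical damping for $a=1$}
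\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$b$ & 1 & 2 & 5 & 10 & 25\\ \hline
$\gamma_*$ & 1.41 & 1.64 & 1.90 & 2.07 & 2.28\\ \hline
\end{tabular}
\end{table}

Finally, consider a uniform ring with forward weight $w_+$ and backward weight $w_-$. Its nonzero eigenvalues satisfy
$$\frac{y^2}x=\frac{(w_+-w_-)^2}{w_++w_-}(1+\cos\theta)=\beta_i(1+\cos\theta),$$
where $\theta=2\pi k/n$. Thus the constant $2$ in Theorem~\ref{th:weighted} is best possible at every level of asymmetry.

\section{Conclusions}
Three results have been obtained for fixed topologies:
\begin{itemize}
\item The Laplacian spectrum of any digraph with nonnegative weights lies in a region determined by its one-way degrees alone.
\item Over unweighted digraphs with given bounds on these degrees, the region is exact up to closure. The same is true of the modes of nonidentical agents from a finite library.
\item For second-order agents, this yields exact critical dampings of the corresponding classes. In particular, the critical damping is $\sqrt{2b}$ when each agent may lose $b$ measurements.
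\end{itemize}

Exactness refers to a whole class, and a particular digraph may need less damping. The networks constructed in Theorem~\ref{th:exact} contain large complete subgraphs. The exact region under an additional bound on the two-way degree is not determined here, and switching topologies are not covered.

\end{document}
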